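# Too Few Friends: A Sharp Limit on Causal Inference for Social Network Data Without Nuisance Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doubly robust estimators of peer effects rest on the assumption that an outcome regression and an exposure distribution can be estimated quickly enough. We determine how many friends are needed to drop this assumption in the structural equation model of Ogburn, Sofrygin, Díaz and van der Laan. We take binary exposures, bounded outcomes, covariates of fixed dimension with a smooth density, and neighborhood sums as summaries. The structural functions are only required to be measurable, and the errors may be latently dependent.

For a class of interventions on the number of exposed friends, every estimator has worst-case error at least $\frac1{4n}\sum_i(2/\pi)^{K_i}$, on every network with degrees $K_i\ge3$. Suppose also that the maximum degree is at most a small power of $n$, and that each friend of a node has a contact of its own outside that node's circle. Then the bound is attained, up to a sampling term and a factor proportional to the positivity constant. On regular networks without four-cycles, the threshold for the rate $n^{-1/2+o(1)}$ is therefore degree $\log n/\{2\log(\pi/2)\}$. The constant comes from a Bell inequality, and the conditional independences used to describe the model do not suffice for the upper bound.

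## 1 Introduction

An observational study of peer effects has to adjust for confounding using a single network. Ogburn, Sofrygin, Díaz and van der Laan (2024; hereafter OSDV), building on van der Laan (2014), give a framework for doing so with growing degrees and latent dependence. Their main theorem assumes that the errors in estimating two nuisance functions have a negligible product. They estimate one of these functions, the pooled exposure density, directly from the neighborhood summaries, and they leave the theory of that step open. Later work allows machine learning for the nuisance functions but retains conditions on their rates (Emmenegger et al., 2022; Balkus et al., 2024).

With independent units, some such condition is unavoidable. Robins and Ritov (1997) showed that with a continuous confounder and unrestricted nuisance functions, no estimator of a treatment mean is uniformly consistent. The product of errors is also optimal when only the accuracy of preliminary estimates is known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). For networks, minimax bounds are available for randomized experiments (Kandiros et al., 2026; Karwa and Airoldi, 2026) and for the linear-in-means model (Hayes and Levin, 2024). Neither setting involves unknown nonparametric confounding.

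One might expect the negative result of Robins and Ritov to carry over to peer effects. We show that, with the sum summaries proposed by OSDV, its strength instead decays exponentially in the number of friends. The error that cannot be removed is governed by

$$\Delta_n=\frac1n\sum_{i=1}^n(2/\pi)^{K_i},$$

the generating function of the degree distribution at $2/\pi$. Theorem 1 gives the lower bound $\Delta_n/4$ on every network of minimum degree three. Theorem 2 matches it, up to sampling error and the positivity constant, when the covariate density is smooth, degrees grow slowly and circles of friends are not closed. When $\Delta_n$ is small enough and the outcomes have nondegenerate noise, the estimator is also asymptotically normal. It needs no smoothness, complexity or rate assumption on the outcome regression or the propensity score. We know of no earlier bound of either kind.

The factor $(2/\pi)^k$ is known in quantum information. It is the classical bound in the Bell inequality of Żukowski (1993) and in a related communication problem (Trojek et al., 2005), and our lower bound uses the optimal classical strategy from those papers. Hiding a confounder in rough nuisance functions is the idea of Robins and Ritov. Ver Steeg and Galstyan (2011) used constraints of Bell type on social networks for a different purpose, testing latent homophily. Our main technical result is that, up to constants, no exposure rule can hide more confounding than this strategy does, even when it uses friends' covariates and shared latent variables.

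## 2 Background and setting

### 2.1 Motivating example

In their reanalysis of the Framingham Heart Study, OSDV ask how obesity would change if every participant had one more obese friend. Suppose that a participant's outcome depends on the number of obese friends, on her own covariates, and on the total of her friends' covariates. Each friend's obesity may depend on that friend's covariates in an arbitrarily irregular way.

Adjustment requires only the joint distribution of the count and the covariate summaries. Fine detail in a total depends on fine detail in every summand, and each friend's exposure reveals only one bit about one summand. So the distribution needed for adjustment may be nearly smooth when no individual propensity score is. Our results quantify "nearly".

### 2.2 Networks and causal estimands

The network is a known undirected graph on $n$ nodes. Node $i$ has a set $F_i$ of friends, not including $i$, and degree $K_i=|F_i|$. We assume $K_i\ge3$ throughout, and write $K=\max_iK_i$ and $\rho=2/\pi$.

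Call $i$ **open** if every $j\in F_i$ has a friend $j^\circ\notin F_i\cup\{i\}$ who is tied to no other member of $F_i$. Let $\beta_n$ be the fraction of nodes that are not open. Openness allows triangles and many mutual friends. In a network without four-cycles every node is open, because any two nodes have at most one common friend.

Each node has covariates $C_i\in\mathbb R^d$, an exposure $X_i\in\{0,1\}$ and an outcome $Y_i\in[0,1]$. Bold letters denote vectors over all nodes. The summaries are

$$S_i=\sum_{j\in F_i}C_j,\qquad W_i=(C_i,S_i),\qquad V_i=\sum_{j\in F_i}X_j .$$

An intervention replaces $V_i$ by a draw $V_i^*$ from a known distribution $Q_{K_i}(\cdot\mid V_i)$ on $\{0,\dots,K_i\}$. The estimand $\psi_n$ is the expected average outcome after this replacement. We use three examples, corresponding to the stochastic, peer and network interventions of OSDV.

1. *Randomize exposures:* $V_i^*$ is Binomial$(K_i,1/2)$.
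2. *Expose one more friend:* $V_i^*=\min(V_i+1,K_i)$.
3. *Cut one tie:* a uniformly chosen friend is omitted from the sum $V_i$.

## 3 Methods

### 3.1 Structural equation model

The data are generated by

$$X_i=f_X(K_i,W_i,\varepsilon_{X_i}),\qquad Y_i=f_Y(K_i,V_i,W_i,\varepsilon_{Y_i}), \tag{1}$$

where $f_X$ and $f_Y$ are arbitrary measurable functions. Put $r=125d$; we have not optimized this number.

**(A1)** The vectors $\mathbf C$, $\boldsymbol\varepsilon_X$ and $\boldsymbol\varepsilon_Y$ are independent, and each has identically distributed entries. Within each vector, two sets of entries at network distance at least three are independent.

**(A2)** $Ee^{|C_i|}\le B$, and $\mathbf C$ has a density $p_C$ with $\|\partial^\alpha p_C\|_1\le B$ for all $|\alpha|\le2r$.

Assumption (A1) is the latent dependence assumption of OSDV, stated for sets of nodes. Assumption (A2) is ours. It holds, with $B$ independent of $n$, if each $C_i$ is a bounded latent term plus independent Gaussian noise of fixed variance. We take $B$ large enough to admit independent standard normal covariates. With independent units an assumption like (A2) would not help, since the result of Robins and Ritov holds even for a known covariate distribution.

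Throughout, $c$ denotes a positive constant that depends only on $(d,B)$ and may change between occurrences.

### 3.2 Identification and minimax risk

Let $U_i=(K_i,V_i,W_i)$ and $O_i=(U_i,Y_i)$. Let $h_i$ be the density of $U_i$ with respect to counting measure in $(k,v)$ and Lebesgue measure in $w$. The pooled density is $h=n^{-1}\sum_ih_i$. For functions $q$ and $\mu$ of $u=(k,v,w)$, write

$$q^*(k,v',w)=\sum_vq(k,v,w)Q_k(v'\mid v),\qquad Q\mu(k,v,w)=\sum_{v'}Q_k(v'\mid v)\mu(k,v',w).$$

We keep the positivity condition of OSDV, with a known bound $M\ge1$.

**(A3)** $h^*\le Mh$.

By (A1), $E(Y_i\mid U_i)=m(U_i)$ for a single function $m$, and $\psi_n=\int mh^*$.

Ordinary confounded designs satisfy (A3). Suppose that, given $\mathbf C$, the exposures are independent with probabilities in $[\eta,1-\eta]$. Then, conditionally on $\mathbf C$ and for each $j\in F_i$,

$$P(V_i=v)\ge\eta\max\{P(V_i-X_j=v),\ P(V_i-X_j=v-1)\}.$$

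This gives $M=1+K/\eta$ for intervention 2 and $M=1/\eta$ for intervention 3.

Let $\mathcal M$ be the set of laws satisfying (1) and (A1)–(A3) on the given network. The minimax risk is

$$R_n=\inf_{\hat\psi}\ \sup_{P\in\mathcal M}E_P|\hat\psi-\psi_n(P)|,$$

where estimators may be randomized.

### 3.3 A lower bound

The lower bound needs an intervention that changes exposures and leaves some room within (A3).

**(A4)** For each degree $k$, if $V$ is Binomial$(k,1/2)$ and $V^*\sim Q_k(\cdot\mid V)$, then $P(V^*-V\text{ is odd})\ge1/2$, and $P(V^*=v)\le(M/4)P(V=v)$ for all $v$.

Interventions 1, 2 and 3 satisfy (A4) when $M\ge4$, $M\ge4(K+1)$ and $M\ge8$, respectively.

**Theorem 1.** *Under (A4), on every network with minimum degree at least three,*

$$R_n\ge\max\{\Delta_n/4,\ cn^{-1/2}\}.$$

The proof is in Part I of the Appendix. It compares two explanations of the same data. In one, friends' exposures affect outcomes, and the effect is confounded by a high-frequency feature of the covariates. In the other, exposures are randomized and have no effect, and outcomes share latent variables.

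### 3.4 Estimation

The upper bound rests on the fact that, whatever $f_X$ may be, the pooled density is close to one known space of small dimension.

**Proposition 1.** *Suppose $K\le n^{1/r}$. There is a linear space $\mathcal L$ of integrable functions, depending only on $(n,K,d)$ and of dimension $N\le cn^{12d/r}(\log n)^{2d}$, such that the pooled density of every law in $\mathcal M$ is within $L^1$ distance*

$$\delta=\min\{1,\ c_0(\Delta_n+\beta_n+1/n)\}$$

*of $\mathcal L$. Here $c_0\ge1$ depends only on $(d,B)$.*

This supports OSDV's choice to estimate the pooled density directly: it can be estimable when the propensity score is not.

Let $\mathcal H$ be the set of probability densities $q$ that lie within $\delta$ of $\mathcal L$ and satisfy $q^*\le Mq$. For $q\in\mathcal H$ put $H_q=q^*/q$, with the convention $0/0=0$. Lemma 4 constructs, without using the data, a finite set $\mathcal N\subset\mathcal H$ of candidate densities and a finite set $\mathcal G$ of candidate regressions with values in $[0,1]$. Write $\|\phi\|_q^2=\int\phi^2q$ and $\tau^2=\delta+n^{-11/20}$. The estimator has four steps.

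1. Draw a pilot set $J$ by including each node independently with probability $n^{-1/4}$. Put $\mathbb P\phi=n^{-3/4}\sum_{i\in J}\phi(O_i)$.

2. Call $q\in\mathcal N$ *plausible* if
$$\Big|\mathbb P\chi-\int\chi q\Big|\le c_1(\tau\|\chi\|_q+\tau^2)$$
for every $\chi=(q_1-q_2)/(q_1+q_2)$ with $q_1,q_2\in\mathcal N$. Here $c_1$ is a sufficiently large constant. Let $\hat h$ be the first plausible candidate and put $\hat H=H_{\hat h}$.

3. Choose $\hat m\in\mathcal G$ to minimize
$$\max_{q\text{ plausible}}\big|\mathbb P\{(\hat H-H_q)(y-\hat m)\}\big|.$$
If no candidate is plausible, take fixed elements of $\mathcal N$ and $\mathcal G$ as $\hat h$ and $\hat m$.

4. Report $\hat\psi_n=n^{-1}\sum_i\hat\phi(O_i)$, where $\hat\phi(u,y)=Q\hat m(u)+\hat H(u)\{y-\hat m(u)\}$.

Step 4 is the usual doubly robust formula. Step 2 is estimation by testing, as in Birgé (1983). Step 3 does not try to estimate $m$. It makes the residuals nearly orthogonal to the possible errors in the weights, as in the multiaccuracy condition of Hébert-Johnson et al. (2018).

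### 3.5 Risk and asymptotic normality

**Theorem 2.** *Suppose $3\le K_i\le n^{1/r}$ for all $i$.*

*(a) For every intervention $Q$ and every $P\in\mathcal M$,*

$$E|\hat\psi_n-\psi_n|\le cM\Big(\Delta_n+\beta_n+\frac{K^3}{\sqrt n}\Big).$$

*If $\mathbf C$ and $\boldsymbol\varepsilon_X$ have independent entries, $K^3$ may be replaced by $K$.*

*(b) Consider a sequence of such networks and laws with $(d,B)$ fixed, $M=O(K)$ and $M(\Delta_n+\beta_n)=o(n^{-1/2})$. Suppose that the smallest eigenvalue of $\operatorname{Var}(\mathbf Y\mid\mathbf C,\mathbf X)$ is almost surely at least a fixed $\lambda>0$. Then*

$$(\hat\psi_n-\psi_n)/\sigma_n\ \xrightarrow{d}\ N(0,1).$$

*The scale $\sigma_n$ depends on the law and on the pilot sample. It satisfies $\lambda/(2n)\le\sigma_n^2\le cM^2K^6/n$ with probability tending to one.*

The proof is in Part II of the Appendix. Combining the two theorems gives the threshold.

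**Corollary.** *Consider $K$-regular networks without four-cycles, with $K\ge3$ and $K/\log n\to\kappa\in[0,\infty)$. Assume (A4) and $M=O(K)$. Then*

$$R_n=n^{-\min\{1/2,\ \kappa\log(\pi/2)\}+o(1)}.$$

*Thus the rate $n^{-1/2+o(1)}$ is attainable if and only if*

$$\kappa\ge\kappa^*=\frac1{2\log(\pi/2)}=1.107\ldots$$

*If $\kappa<\kappa^*$ and $M$ is bounded, then $R_n$ is of exact order $(2/\pi)^K$.*

Below the threshold, therefore, the nuisance conditions of OSDV cannot simply be deleted, whichever estimator is used. Above it, (A2) can take their place.

## 4 Extensions

### 4.1 Direct transmission only

The proof of Theorem 1 uses latent dependence among outcomes, but the location of the threshold does not depend on it. Let $R_n^{\rm ind}$ be the minimax risk over the submodel in which all three vectors in (A1) have independent entries, as in van der Laan (2014).

**Proposition 2.** *Under (A4), on a $K$-regular network without four-cycles,*

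$$R_n^{\rm ind}\ge c\min\Big\{\frac{\rho^K}{K^2},\ \Big(\frac{\rho^K}{nK^2}\Big)^{1/3}\Big\}.$$

When $K/\log n\to\kappa<\kappa^*$, this exceeds $n^{-1/2}$ by a positive power of $n$. Since $R_n^{\rm ind}\le R_n$, the submodel has the same threshold $\kappa^*$.

### 4.2 Closed circles of friends

High degree alone is not enough, so the term $\beta_n$ cannot be dropped from Theorem 2.

**Proposition 3.** *On a disjoint union of cliques of size $K+1\ge4$, with intervention 1 and $M\ge2$, we have $R_n\ge1/14$.*

### 4.3 Conditional independence is not enough

OSDV describe their observed data model through conditional independences. Enlarge $\mathcal M$ by replacing the structural equation for $\mathbf X$ with the following consequences of it:

- For every set $I$, the law of $(X_i)_{i\in I}$ given $\mathbf C$ depends only on $(W_i)_{i\in I}$.
- $P(X_i=1\mid\mathbf C)$ is the same function of $(K_i,W_i)$ for all $i$.
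- Given $\mathbf C$, sets of exposures at distance at least three are independent.

Keep the other assumptions, with $\boldsymbol\varepsilon_Y$ independent of $(\mathbf C,\mathbf X)$, and call the resulting minimax risk $R_n^{\rm ci}$.

**Proposition 4.** *If every node is open, then with intervention 1 and $M\ge2$ we have $R_n^{\rm ci}\ge1/(16K^2)$.*

Take intervention 1 in the setting of the Corollary, with $\kappa\ge\kappa^*$. The structural model has risk $n^{-1/2+o(1)}$, while the enlarged model has risk at least of order $(\log n)^{-2}$. Constraints beyond these conditional independences therefore change the rate of estimation by a power of $n$.

### 4.4 A node's own exposure

If $\boldsymbol\varepsilon_X$ has independent entries, Theorem 2 also holds when $f_Y$ depends on $X_i$, provided the intervention leaves that argument at its natural value. In this case $(\varepsilon_{X_i},\varepsilon_{Y_i})$ is independent of $U_i$. Hence $E(Y_i\mid U_i)=m(U_i)$ and $\psi_n=\int mh^*$ still hold, and the proof is unchanged. Interventions that set $X_i$ itself are different, because they contain the problem of Robins and Ritov as a special case.

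## 5 Conclusion

OSDV point out that too many friends undermine inference by creating dependence. With sum summaries and unrestricted structural functions, too few friends undermine it as well, because irregular confounding survives in proportion to $(2/\pi)^{K_i}$. Under the assumptions of Theorem 2 there is a range of degrees between these two obstacles in which peer effects can be estimated without nuisance models.

Our estimator establishes attainability and is not meant for practice. It searches very large finite sets, its constants are large, and we have not given an estimator of $\sigma_n$. We do not claim that the powers of $K$ in Theorem 2 are optimal.

# Appendix

## Part I. Proofs of the lower bounds

In this part the $C_i$ are independent standard normal vectors. We write $C_{i1}$ and $S_{i1}$ for first coordinates, and take angles modulo $2\pi$.

### A. An unknown frequency acts as an unmeasured confounder

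**Lemma 1 (Hidden phases).** *Let $z_1,\dots,z_L$ be real functions of $\mathbf C$ whose values are almost surely linearly independent over the rationals. Under $P_\omega$, let $(\mathbf X,\mathbf Y)\in\{0,1\}^{2n}$ have conditional mass function $G(\cdot\mid\omega z_1,\dots,\omega z_L)$ given $\mathbf C$, where each $G(o\mid\cdot)$ is almost everywhere continuous on the torus. Define $P_\infty$ by replacing the phases $\omega z_l$ with independent uniform angles, independent of $\mathbf C$.*

*Suppose a model contains a law $P_0$ and contains $P_\omega$ for all large $\omega$, and that $\psi_n(P_\omega)\to\psi'$. Then its minimax risk is at least*

$$\tfrac12|\psi_n(P_0)-\psi'|\,\{1-\operatorname{TV}(P_0,P_\infty)\}.$$

*Proof.* Draw $\omega$ uniformly from $[\Omega,2\Omega]$ and let $\Omega\to\infty$, with $n$ fixed. For almost every $\mathbf C$ and every nonzero integer vector $a$, we have $E_\omega\exp(\mathrm i\omega\sum_la_lz_l)\to0$. So the phases converge weakly to the uniform law, and the conditional probability of each $o$ converges to $\int G(o\mid\cdot)$. By dominated convergence, the mixture of the $P_\omega$ converges to $P_\infty$ in total variation.

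We may assume that an estimator takes values in $[0,1]$. Its maximum risk is then at least $E_\infty|\hat\psi-\psi'|$, and also at least $E_0|\hat\psi-\psi_n(P_0)|$. The sum of these two quantities is at least $|\psi_n(P_0)-\psi'|\int\min(dP_0,dP_\infty)$. ∎

### B. Proof of Theorem 1

*The confounded laws.* Put $\theta_j=\omega C_{j1}$. Under $P_\omega$, let $X_j=1\{\cos\theta_j<0\}$, and let the outcomes be conditionally independent Bernoulli variables with means

$$\tfrac12+\tfrac12(-1)^{V_i}\cos(\omega S_{i1}). \tag{2}$$

This law satisfies (1), (A1) and (A2).

If $\theta_j$ is uniform, then $\theta_j=\gamma_j+\pi X_j$, where $X_j$ is a fair coin and $\gamma_j$ is independent of it and uniform on $[-\pi/2,\pi/2]$. With $\Gamma_i=\sum_{j\in F_i}\gamma_j$, expression (2) becomes $\frac12+\frac12\cos\Gamma_i$. Since $Ee^{\mathrm i\gamma_j}=\rho$, we have $E\cos\Gamma_i=\rho^{K_i}$.

*Positivity.* Fix $i$ and put $k=K_i$. Given $W_i$, any $k-1$ of the variables $C_{j1}$, $j\in F_i$, are Gaussian with a fixed nonsingular covariance. As $\omega\to\infty$, their phases approach the uniform law in total variation. The convergence is uniform in $W_i$, which only shifts the mean. The last phase is determined by $\sum_{j\in F_i}\theta_j=\omega S_{i1}$.

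Consequently each pattern $x\in\{0,1\}^{F_i}$ has conditional probability

$$2^{-k}\,\Lambda_k\Big(\omega S_{i1}-\pi\sum_jx_j\Big)+o(1),$$

where $\Lambda_k$ is the density of the angle $\Gamma_i$ relative to the uniform law. The Fourier coefficients of $\Lambda_k$ are $\{\sin(\pi l/2)/(\pi l/2)\}^k$. Since $k\ge3$,

$$|\Lambda_k-1|\le2\sum_{l=1,3,5,\dots}\{2/(\pi l)\}^3<0.55 .$$

For large $\omega$, then, $P(V_i=v\mid W_i)$ lies between $0.4$ and $1.6$ times the Binomial$(k,1/2)$ probability of $v$. Together with (A4), this gives (A3).

*The limit belongs to the model.* Apply Lemma 1 with $z_j=C_{j1}$. Under $P_\infty$ the vectors $\mathbf C$, $\mathbf X$ and $\mathbf Y$ are independent, and the exposures are fair coins. Given the $\gamma_j$, the outcomes are independent with means $\frac12+\frac12\cos\Gamma_i$.

Let $\varepsilon_{Y_i}$ consist of $(\gamma_j)_{j\in F_i}$, padded to length $K$ with fresh independent copies, together with a private uniform variable. These errors are identically distributed, and sets of them at distance at least three are independent. Also $Y_i$ can be generated from $(K_i,\varepsilon_{Y_i})$. Assumption (A3) follows from (A4). Hence $P_\infty\in\mathcal M$. Exposures have no effect under this law, so

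$$\psi_n(P_\infty)=\tfrac12+\tfrac12\Delta_n .$$

*Separation.* The $\theta_j$ converge in total variation to independent uniform angles. By (A4),

$$\psi_n(P_\omega)\to\frac12+\frac1{2n}\sum_i\rho^{K_i}E(-1)^{V_i^*-V_i}\le\frac12,$$

where $V_i$ is binomial in the expectation. Lemma 1 with $P_0=P_\infty$ gives $R_n\ge\Delta_n/4$.

Finally, $\mathcal M$ contains the laws with fair-coin exposures and independent Bernoulli$(\psi)$ outcomes. The standard bound for a Bernoulli mean gives $R_n\ge cn^{-1/2}$. ∎

### C. Proofs of Propositions 2–4

*Proof of Proposition 2.* Multiply the second term of (2) by a number $a\in(0,K^{-2}]$. The laws $P_\omega$ have independent errors, and their estimands have a limit of at most $1/2$. Let $P_0$ have fair-coin exposures and independent Bernoulli outcomes with mean $\frac12+\frac a2\rho^K$. The chain rule, with each conditional divergence bounded by the chi-squared divergence, gives

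$$\operatorname{KL}(P_\infty\|P_0)\le2a^2\sum_i\operatorname{Var}\{E(\cos\Gamma_i\mid Y_1,\dots,Y_{i-1})\}.$$

Generate $P_\infty$ by declaring each node active independently with probability $a$. An active node $l$ has outcome mean $\frac12+\frac12\cos\Gamma_l$, and an inactive node has a fair-coin outcome. The variance above can only increase if we also reveal which nodes $l<i$ are active and the angles $\gamma_j$ of their friends.

Suppose that $T$ of the angles in $\Gamma_i$ are revealed. The conditional mean of $\cos\Gamma_i$ equals $\rho^K$ if $T=0$, and has absolute value at most $\rho^{K-T}$ in general. Two nodes share at most one friend, so $T$ is stochastically dominated by a Binomial$(K^2,a)$ variable. Since $\rho^{-2}<3$, the variance is at most

$$4\rho^{2K}E(3^T;T\ge1)\le4\rho^{2K}\{(1+2a)^{K^2}-(1-a)^{K^2}\}\le32aK^2\rho^{2K}.$$

Take $a=\min\{K^{-2},(128nK^2\rho^{2K})^{-1/3}\}$. The divergence is then at most $1/2$, and by Pinsker's inequality so is the total variation distance. Lemma 1 gives $R_n^{\rm ind}\ge a\rho^K/8$. ∎

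*Proof of Proposition 3.* The total $z=C_{i1}+S_{i1}$ is common to a clique and is a function of each member's $W_i$. Put $s=1\{\cos\omega z>0\}$, and give the clique a shared fair coin $\xi$. Let its exposures be independent fair coins, except that all are zero when $s=\xi=0$. Put $Y_i=s\,1\{V_i\ge1\}$. This law is in $\mathcal M$ for $M\ge2$, and its estimand tends to $\frac12(1-2^{-K})$.

Under $P_\infty$, the probability that $s=1$ given any nonzero exposure vector in the clique is $2/3$. When that vector is zero, all outcomes in the clique are zero. Hence $P_\infty$ is also generated by $Y_i=s'1\{V_i\ge1\}$, where $s'$ is a Bernoulli$(2/3)$ variable shared by the clique and independent of the exposures. So $P_\infty\in\mathcal M$, with estimand $\frac23(1-2^{-K})$. Lemma 1 gives $R_n\ge(1-2^{-K})/12>1/14$. ∎

*Proof of Proposition 4.* We use the following result of Shearer (1985); see also Scott and Sokal (2005). If a graph has maximum degree at most $b$ and $0\le a\le1/\{e(b+1)\}$, then there is a random independent set $I_0$ with $P(I\subseteq I_0)=a^{|I|}$ for every independent set $I$.

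Apply this to the graph joining nodes at distance one or two, with $a=1/(4K^2)$, and take $I_0$ independent of $\mathbf C$. The sets $F_l$, $l\in I_0$, are disjoint. The restrictions of $I_0$ to two sets at distance at least three are independent, because the inclusion probabilities factorize.

Put $z_l=\exp(S_{l1})$ and $s_l=\operatorname{sign}\cos(\omega z_l)$. No two nodes have the same friends, since a common friend of such a pair would not be open. Thus a nontrivial rational combination of the $z_l$ is a nonzero analytic function of $\mathbf C$, and it is almost surely nonzero.

Given $(\mathbf C,I_0)$, draw $\mathbf X$ uniformly subject to $(-1)^{V_l}=s_l$ for all $l\in I_0$. Put $Y_i=1\{(-1)^{V_i}=s_i\}$. Given $\mathbf C$, the exposures in a set $I$ have density

$$E_{I_0}\prod_{l:\,F_l\subseteq I}\big[1+1\{l\in I_0\}\,s_l(-1)^{V_l}\big] \tag{3}$$

relative to the uniform law. This depends on $\mathbf C$ only through $(C_j)_{j\in I}$, and it equals one when $I$ is a single node.

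Now let $I$ and $I'$ be at distance at least three. Any $F_l\subseteq I\cup I'$ lies within one of the two sets. If $F_l\subseteq I$ and $F_{l'}\subseteq I'$, then $l$ and $l'$ are not tied and have no common friend. Hence (3) factorizes over $I$ and $I'$.

With probability at least $1-a(K^2+1)\ge1/2$, no member of $I_0$ is within distance two of $i$, and the exposures in $F_i$ are then uniform. This gives (A3). So $P_\omega$ belongs to the enlarged model, and its estimand is $1/2$.

Under $P_\infty$ the exposures are fair coins, independent of $(\mathbf C,\mathbf Y)$. The outcomes equal one on $I_0$ and are independent fair coins elsewhere. Taking $\varepsilon_{Y_i}=Y_i$ shows that $P_\infty\in\mathcal M$, with estimand $(1+a)/2$. Lemma 1 gives $R_n^{\rm ci}\ge a/4$. ∎

## Part II. Proof of Theorem 2

### D. Overview

We first show that a sum of $k$ Gaussian vectors, together with one bit about each summand, has a law within $c\rho^k$ of a smooth one. Openness lets us reduce the network problem to this case, which proves Proposition 1. We then bound the doubly robust remainder, and finally treat the first-order term.

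### E. Smoothness of the pooled density

Let $g$ be the standard normal density on $\mathbb R^d$, and write $\hat u(\omega)=\int u(z)e^{\mathrm i\omega\cdot z}dz$.

**Lemma 2 (One bit per summand).** *Let $k\ge3$, let $A_1,\dots,A_k\subseteq\mathbb R^d$ be measurable, and put $u=(g1_{A_1})*\cdots*(g1_{A_k})$. There is a kernel $\zeta_k$, depending only on $(k,d)$, such that*

$$\|u-u*\zeta_k\|_1\le c\pi^{-k},\qquad\|\partial^\alpha(u*\zeta_k)\|_1\le ck^{|\alpha|}\|u\|_1\quad(|\alpha|\le r).$$

*Proof.* For a measurable set $A$, put $a_A(\omega)=|E\{1_A(Z)e^{\mathrm i\omega\cdot Z}\}|$, where $Z\sim g$.

*Step 1: two nearby frequencies.* Let $|\omega|,|\omega'|\ge k$ and $|\omega-\omega'|\le1$. For suitable phases $\theta,\theta'$,

$$a_A(\omega)+a_A(\omega')=E\big[1_A(Z)\{\cos(\omega\cdot Z+\theta)+\cos(\omega'\cdot Z+\theta')\}\big].$$

The expression in braces equals $2b_+(Z)b_-(Z)$, where

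$$b_\pm(z)=\cos\big[\{(\omega\pm\omega')\cdot z+\theta\pm\theta'\}/2\big].$$

Since $2\max(t,0)=|t|+t$, the expectation is at most $E|b_+b_-|+E(b_+b_-)$.

The functions $|\cos t|-2/\pi$ and $\cos t$ have bounded primitives. The gradients of $|b_-|g$ and $b_-g$ have $L^1$ norm at most $c$, and $|\omega+\omega'|\ge k$. Integration by parts in the direction of $\omega+\omega'$ therefore gives

$$E|b_+b_-|+E(b_+b_-)\le\frac2\pi E|b_-|+\frac ck .$$

Moreover $(E|b_-|)^2\le Eb_-^2\le(1+e^{-|\omega-\omega'|^2/2})/2$. Hence

$$a_A(\omega)+a_A(\omega')\le\frac2\pi\Big(1-\frac{|\omega-\omega'|^2}{12}+\frac ck\Big). \tag{4}$$

*Step 2: all high frequencies.* Cut $\{|\omega|\ge k\}$ into cells using a grid of closed cubes of diameter one. Let $\omega'$ maximize $a_A$ on a cell. By (4), throughout that cell,

$$a_A(\omega)\le\pi^{-1}\exp(-|\omega-\omega'|^2/12+c/k).$$

Apply this to $2k-2$ of the factors in $a_A^{2k}$. The integral of $a_A^{2k}$ over the cell is then at most $ck^{-d/2}\pi^{-2k}a_A(\omega')^2$. By the Sobolev inequality on each cube and Plancherel's theorem,

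$$\sum_{\rm cubes}\sup a_A^2\le c\sum_{|\alpha|\le d}\|\partial^\alpha\widehat{g1_A}\|_2^2\le c .$$

Summing over cells and applying Hölder's inequality gives, for any measurable sets $A_j$,

$$\int_{|\omega|\ge k}\prod_{j=1}^ka_{A_j}(\omega)^2\,d\omega\le ck^{-d/2}\pi^{-2k}. \tag{5}$$

*Step 3: from $L^2$ to $L^1$.* The function $\hat u$ is entire. Completing the square gives, for real $\omega$ and $y$,

$$|\hat u(\omega+\mathrm iy)|=e^{k|y|^2/2}\prod_ja_{A_j+y}(\omega).$$

Put $\Omega=k+\sqrt d$. Apply Cauchy's formula on polydiscs of radius $k^{-1/2}$, on which $k|y|^2\le d$. Minkowski's inequality and (5) then give

$$\|\partial^\alpha\hat u\|_{L^2(|\omega|\ge\Omega)}\le ck^{|\alpha|/2-d/4}\pi^{-k}\qquad(|\alpha|\le d). \tag{6}$$

Fix a real Schwartz function $\zeta$ with $\hat\zeta=1$ on the unit ball, and put $\zeta_k(z)=\Omega^d\zeta(\Omega z)$. The derivative bound in the lemma follows from Young's inequality.

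Let $u_0=u-u*\zeta_k$. Then $\hat u_0=\{1-\hat\zeta(\cdot/\Omega)\}\hat u$ vanishes for $|\omega|\le\Omega$. By Leibniz's rule, $\|\partial^\alpha\hat u_0\|_2$ obeys the bound in (6). The Cauchy–Schwarz inequality with weight $(1+|z|/\sqrt k)^d$ now gives

$$\|u_0\|_1\le ck^{d/4}\sum_{|\alpha|\le d}k^{-|\alpha|/2}\|\partial^\alpha\hat u_0\|_2\le c\pi^{-k}.\qquad∎$$

**Lemma 3 (Open nodes).** *Suppose that $K\le n^{1/r}$ and that $i$ is open. Then there is a function $\tilde h_i$ with*

$$\|h_i-\tilde h_i\|_1\le c(\rho^{K_i}+1/n),\qquad\|\partial_w^\alpha\tilde h_i\|_1\le cn^3\quad(|\alpha|=r).$$

*Proof.* We perturb the covariates of $i$ and its friends, and use the contacts $j^\circ$ to keep each friend's sum $S_j$ fixed. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. For $l\in F_i\cup\{i\}$, define

$$v_l=e_l-\sum_{j\in F_i\cap F_l}e_{j^\circ}.$$

Put $\mathbf C'=\mathbf C+\sqrt t\sum_lv_l\otimes Z_l$, where the $Z_l$ are new independent standard normal vectors in $\mathbb R^d$. For $j\in F_i$, openness gives

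$$\sum_{a\in F_j}v_l(a)=1\{l\in F_j\}-1\{j\in F_l\}=0.$$

Therefore

$$W_j'=(C_j+\sqrt tZ_j,\ S_j)\quad(j\in F_i),\qquad W_i'=W_i+\sqrt t\Big(Z_i,\sum_{j\in F_i}Z_j\Big). \tag{7}$$

Write $T_tp_C$ for the density of $\mathbf C'$. The operators $T_t$ form a contraction semigroup on $L^1$. Its generator $\mathcal A$ is half the sum of at most $d(K+1)$ second directional derivatives, each in a direction of $\ell^1$ norm at most $K+1$. By (A2), $\|\mathcal A^rp_C\|_1\le cK^{3r}$. Also

$$(T_t-\mathrm{Id})^rp_C=\int_{[0,t]^r}T_{t_1+\dots+t_r}\mathcal A^rp_C\,dt_1\cdots dt_r .$$

With $t_0=n^{-4/r}$, we obtain

$$\Big\|p_C-\sum_{s=1}^r(-1)^{s+1}\binom rsT_{st_0}p_C\Big\|_1\le c(t_0K^3)^r\le c/n. \tag{8}$$

Hold $f_X$ and the law of $\boldsymbol\varepsilon_X$ fixed. The map from the covariate density to the density of $U_i$ is then linear and contracts $L^1$. By (8), it suffices to prove the lemma when the covariates are $\mathbf C'$, with $t\ge t_0$.

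Condition on $(\mathbf C,\boldsymbol\varepsilon_X)$. By (7), the exposure of each $j\in F_i$ is now a function of $Z_j$ alone. On the event that these exposures equal a given pattern $x$, the vector $(W_i'-W_i)/\sqrt t$ has subdensity $g\otimes u_x$. Here $u_x$ has the form in Lemma 2, and $\sum_x\|u_x\|_1=1$.

Replace each $u_x$ by $u_x*\zeta_{K_i}$. The total $L^1$ error is at most $2^{K_i}c\pi^{-K_i}=c\rho^{K_i}$. After undoing the scaling, the derivatives of order $r$ have total $L^1$ norm at most $c(K/\sqrt{t_0})^r\le cn^3$. Both bounds are preserved when we group patterns by their sum and average over $(\mathbf C,\boldsymbol\varepsilon_X)$. ∎

*Proof of Proposition 1.* Cover $[-2K\log n,2K\log n]^{2d}$ by a grid of cubes of side $b=n^{-4/r}$. Let $\mathcal L$ consist of the functions that, for each $(k,v)$, are polynomials of degree less than $r$ on each cube and vanish elsewhere. Its dimension is at most

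$$cK^2(K\log n/b)^{2d}\le cn^{12d/r}(\log n)^{2d}.$$

By (A2), $W_i$ falls outside the cubes with probability at most $(K+1)B/n^2\le B/n$.

The Bramble–Hilbert lemma states that a function $f$ on a cube of side $b$ is within $L^1$ distance $cb^r\sum_{|\alpha|=r}\|\partial^\alpha f\|_{L^1(\text{cube})}$ of a polynomial of degree less than $r$. Applied to $\tilde h_i$ and summed over cubes, it gives an error of at most $cb^rn^3=c/n$.

Thus $h_i$ is within $c(\rho^{K_i}+1/n)$ of $\mathcal L$ if $i$ is open, and within $1$ of $\mathcal L$ in every case. Averaging over $i$ completes the proof. ∎

### F. The second-order term

**Lemma 4 (Finite candidate sets).** *There are finite sets $\mathcal N\subset\mathcal H$ and $\mathcal G$, each of log-cardinality at most $cN\log n$, with the following properties.*

*(i) Every member of $\mathcal H$ is within $L^1$ distance $4\delta$ of $\mathcal N$.*

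*(ii) The members of $\mathcal G$ take values in $[0,1]$. For every $q_1\in\mathcal N$ and every measurable $m$ with values in $[0,1]$, some $\mu\in\mathcal G$ satisfies*

$$\sup_{q\in\mathcal H}\Big|\int(m-\mu)(H_{q_1}q-q^*)\Big|\le6M\delta .$$

*Proof.* The ball of radius two in $\mathcal L$ has a $1/n$-net with at most $(1+4n)^N$ points. For each point of the net, choose a member of $\mathcal H$ within $2\delta$ of it, if one exists. Since $1/n\le\delta\le1$, the chosen densities satisfy (i).

Fix $q_1$. As $m$ varies, the functionals $u\mapsto\int m(H_{q_1}u-u^*)$ lie in the ball of radius $2M$ in the dual of $\mathcal L$. A maximal $2M/n$-separated family of them has at most $(1+2n)^N$ members. Put one function representing each member into $\mathcal G$, and do this for every $q_1$.

Any $q\in\mathcal H$ is within $\delta$ of some $u\in\mathcal L$ with $\|u\|_1\le2$. For the nearest representative $\mu$, the supremum in (ii) is therefore at most $4M/n+2M\delta\le6M\delta$. ∎

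The observation $O_i$ depends on covariates within distance two of $i$, on exposure errors within distance one, and on $\varepsilon_{Y_i}$. By (A1), sets of observations at distance at least seven are independent. Let $D\le2K^6$ be the largest size of a ball of radius six. Since $24d/r<1/5$,

$$D^2N\log n\le cn^{1/5}. \tag{9}$$

We use the coloring argument of Janson (2004). The nodes can be split into $D$ classes, each consisting of mutually independent observations. Let the $\xi_i$ be centered functions of the $O_i$, possibly involving independent private randomness. Hölder's inequality over the classes gives

$$\log Ee^{t\sum_i\xi_i}\le D^{-1}\sum_i\log Ee^{tD\xi_i}. \tag{10}$$

So the inequalities of Bernstein and Hoeffding hold with their exponents divided by $D$.

For a fixed function $\phi$, write $P_i\phi=E\phi(O_i)$ and $\bar P\phi=n^{-1}\sum_iP_i\phi$. For a random function, these symbols denote the same integrals with the function held fixed. Direct calculation gives

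$$\bar P\hat\phi-\psi_n=\int(m-\hat m)(\hat Hh-h^*). \tag{11}$$

**Lemma 5 (Remainder).** *With probability at least $1-1/n$, we have $|\bar P\hat\phi-\psi_n|\le cM\tau^2$ and $\|\hat H-H_h\|_h\le cM\tau$.*

*Proof.* Consider the functions $\chi$ from step 2 of the estimator, together with the functions $(H_{q_1}-H_{q_2})(y-\mu)/M$ for $q_1,q_2\in\mathcal N$ and $\mu\in\mathcal G$. They are bounded by one, and the logarithm of their number is at most $cN\log n$. By (9), $DN\log n/n^{3/4}\le c\tau^2$. Apply Bernstein's inequality, through (10), to the variables $1\{i\in J\}\phi(O_i)$. With probability at least $1-1/n$, all these functions satisfy

$$|\mathbb P\phi-\bar P\phi|\le c\{\tau(\bar P\phi^2)^{1/2}+\tau^2\}. \tag{12}$$

We work on this event.

*The density.* Put $\mathsf d(q,q')=\|\sqrt q-\sqrt{q'}\|_2$. For $|\phi|\le1$, the triangle and Cauchy–Schwarz inequalities give

$$\big|\|\phi\|_q-\|\phi\|_{q'}\big|\le\mathsf d(q,q'),\qquad\Big|\int\phi(q-q')\Big|\le(\|\phi\|_q+\|\phi\|_{q'})\,\mathsf d(q,q'). \tag{13}$$

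By Proposition 1, $h\in\mathcal H$. Choose $q_0\in\mathcal N$ with $\|q_0-h\|_1\le4\delta$, so that $\mathsf d(q_0,h)\le2\tau$. By (12) and (13), $q_0$ is plausible when $c_1$ is large enough.

Let $q$ be any plausible candidate, and put $\chi=(q-q_0)/(q+q_0)$. Then

$$s^2:=\int\chi(q-q_0)=\|\chi\|_q^2+\|\chi\|_{q_0}^2 .$$

Plausibility of both candidates gives $s^2\le2c_1(\tau s+\tau^2)$, so $s\le c\tau$. Since $\mathsf d(q,q_0)\le s$, we conclude that $\mathsf d(q,h)\le c\tau$.

*The weights.* Positivity gives $H_qq=q^*$ and $H_hh=h^*$. Therefore

$$(\sqrt{H_q}-\sqrt{H_h})\sqrt h=\sqrt{H_q}(\sqrt h-\sqrt q)+\sqrt{q^*}-\sqrt{h^*}.$$

A Markov kernel cannot increase Hellinger distance, so $\mathsf d(q^*,h^*)\le\mathsf d(q,h)$. Multiplying the identity by $\sqrt{H_q}+\sqrt{H_h}\le2\sqrt M$ and taking $L^2$ norms gives

$$\|H_q-H_h\|_h\le4M\,\mathsf d(q,h)\le cM\tau .$$

This proves the second claim. It also shows that $\|\hat H-H_q\|_h\le cM\tau$ for every plausible $q$.

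*The regression.* Apply (12) and then (13). Uniformly over plausible $q$ and over $\mu\in\mathcal G$,

$$\begin{aligned}\mathbb P\{(\hat H-H_q)(y-\mu)\}&=\int(\hat H-H_q)(m-\mu)h+O(M\tau^2)\\&=\int(m-\mu)(\hat Hq-q^*)+O(M\tau^2).\end{aligned} \tag{14}$$

By Lemma 4(ii) with $q_1=\hat h$, the minimum in step 3 of the estimator is $O(M\tau^2)$. Taking $\mu=\hat m$ and $q=q_0$ in (14) then gives

$$\Big|\int(m-\hat m)(\hat Hq_0-q_0^*)\Big|\le cM\tau^2.$$

Replacing $q_0$ by $h$ changes the integral by at most $8M\delta$. The first claim now follows from (11). ∎

### G. The first-order term

Let $J^+$ be the set of nodes within distance six of $J$, so that $E|J^+|\le Dn^{3/4}$. Write

$$\hat\psi_n-\psi_n=L_n+\frac1n\sum_{i\in J^+}\{\hat\phi(O_i)-P_i\hat\phi\}+(\bar P\hat\phi-\psi_n),$$

where $L_n=n^{-1}\sum_{i\notin J^+}\{\hat\phi(O_i)-P_i\hat\phi\}$.

The function $\hat\phi$ is bounded by $2M$ and belongs to a fixed class of log-cardinality at most $cN\log n$. Condition on $J$, and apply Hoeffding's inequality through (10) to the maximum over this class. By (9), the middle term has expected absolute value at most

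$$\frac{cM}n\big(D\,E|J^+|\,N\log n\big)^{1/2}\le cMn^{-21/40}.$$

The last term is controlled by Lemma 5, and by (11) it is always at most $2M$ in absolute value. Hence

$$E|\hat\psi_n-\psi_n-L_n|\le cM(\Delta_n+\beta_n+n^{-21/40}). \tag{15}$$

Now condition on $J$ and $(O_j)_{j\in J}$. This fixes $\hat\phi$ and leaves the joint law of $(O_i)_{i\notin J^+}$ unchanged. So $L_n$ has conditional mean zero. Define $\sigma_n^2$ to be its conditional variance. It can be computed under the original law, with $\hat\phi$ and $J^+$ treated as fixed, and it is at most $4M^2D/n$. Together with (15), this proves the first bound in part (a).

For the second bound, suppose that $\mathbf C$ and $\boldsymbol\varepsilon_X$ have independent entries. By (A1), the variance of $L_n$ given these two vectors is at most $4M^2(K^2+1)/n$. Its mean given them is $n^{-1}$ times a sum of functions of the independent pairs $(C_j,\varepsilon_{X_j})$. Each function has variance at most $4M^2$, and each pair enters at most $K^2+1$ of the functions. In the Hoeffding decomposition of the sum, each nonconstant component therefore receives contributions from at most $K^2+1$ functions. The Cauchy–Schwarz inequality bounds the variance of this conditional mean by $4M^2(K^2+1)/n$. Thus $\sigma_n\le cMK/\sqrt n$, which completes part (a).

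For part (b), conditioning on $(\mathbf C,\mathbf X)$ in the calculation of $\sigma_n^2$ gives

$$n\sigma_n^2\ge\frac\lambda n\sum_{i\notin J^+}\int\hat H^2h_i\ge\lambda\big(\|\hat H\|_h^2-M^2|J^+|/n\big).$$

We have $\|H_h\|_h\ge\int H_hh=1$. The hypotheses imply that $M\tau\to0$ and that $M^2|J^+|/n\to0$ in probability. By Lemma 5, $n\sigma_n^2\ge\lambda/2$ with probability tending to one.

We finish with the normal approximation for dependency graphs (Ross, 2011, Section 3). Suppose that at most $n$ centered variables, each bounded by $b$, have a dependency graph with neighborhoods of size at most $D$, and that their sum has variance $s^2$. Then the standardized sum is within Wasserstein distance

$$c\big(D^2nb^3/s^3+D^{3/2}n^{1/2}b^2/s^2\big)$$

of the standard normal law. With $b=4M$ and $s^2\ge\lambda n/2$, this is $O(K^{15}/\sqrt n)=o(1)$. Hence $L_n/\sigma_n$ is asymptotically standard normal, conditionally on the pilot sample and therefore also marginally. The right side of (15) is $o(n^{-1/2})$, so Slutsky's theorem completes the proof. ∎

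## References

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Balkus, S. V., Delaney, S. W. and Hejazi, N. S. (2024). The causal effects of modified treatment policies under network interference. arXiv:2412.02105.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 65, 181–237.

Emmenegger, C., Spohn, M.-L., Elmer, T. and Bühlmann, P. (2022). Treatment effect estimation with observational network data using machine learning. arXiv:2206.14591.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *Proceedings of ICML*.

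Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24, 234–248.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Ogburn, E. L., Sofrygin, O., Díaz, I. and van der Laan, M. J. (2024). Causal inference for social network data. *Journal of the American Statistical Association* 119, 597–611. arXiv:1705.08527.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Ross, N. (2011). Fundamentals of Stein's method. *Probability Surveys* 8, 210–293.

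Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics* 118, 1151–1261.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* 5, 241–245.

Trojek, P., Schmid, C., Bourennane, M., Brukner, Č., Żukowski, M. and Weinfurter, H. (2005). Experimental quantum communication complexity. arXiv:quant-ph/0502066.

van der Laan, M. J. (2014). Causal inference for a population of causally connected units. *Journal of Causal Inference* 2, 13–74.

Ver Steeg, G. and Galstyan, A. (2011). A sequence of relaxations constraining hidden variable models. arXiv:1106.1636.

Żukowski, M. (1993). Bell theorem involving all settings of measuring apparatus. *Physics Letters A* 177, 290–296.
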